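\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Averaging Random Risk Preferences in Multistage Optimization:\\ An Error Bound and a Matching Hardness Threshold}
\author{Claude}
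\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random risk preference can be averaged in two ways over $T$ stages. One can average the decision maker's nested risk measure, or one can nest the averaged one-stage measures, as in the MARSRM model of Wu, Xu and Zheng. We determine how well the second criterion approximates the first. On any finite scenario tree, for costs in $[0,1]$ and risk spectra bounded below by $\lambda>0$, they differ by at most $2\Lambda/\sqrt\lambda$, where $\Lambda=\eta\sqrt T\min\{1,\kappa\sqrt\tau\}$. Here $\kappa$ bounds the $L^2$ distance of the spectra from risk neutrality, $\eta$ bounds their distance from each other, and $\tau$ is the constant in a Hoeffding inequality for the preference process ($\tau=1$ under independence). The bound extends to random coherent risk measures.

We then show that efficient algorithms cannot do much better in the worst case. Fix any nondegenerate rational distribution on finitely many rational step spectra. Put weight $\delta\le1/2$ on the random spectral risk measure and $1-\delta$ on the mean, and redraw the spectrum every $\tau$ stages, with $\max\{\tau,\delta^{-2}\}\le T^{1-\varepsilon}$. Approximating the optimal average nested risk with error of order $T^{-\varepsilon}\min\{1,\Lambda\}$ is then PSPACE-hard, even for stagewise independent linear programs with three state variables. For finite Markov decision problems with $\tau=1$ and $\delta$ of order $T^{-\beta}$, there is a transition at $\beta=1/4$. If $\beta>1/4$, MARSRM solves the problem in polynomial time with vanishing error. If $\beta<1/4$, it is PSPACE-hard to tell whether the optimal value is near $0$ or near $1$.
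\end{abstract}

\section{Introduction}

A spectral risk measure (SRM) weights the quantiles of a loss by a nondecreasing risk spectrum \cite{Ace02}. In multistage optimization such measures are usually applied stage by stage. The resulting nested criterion has a Bellman recursion and can be minimized by stochastic dual dynamic programming (SDDP) \cite{PdF13}. See \cite{GuR12} for another multistage use of SRMs, and \cite{ZhS20,Lec26} for iteration bounds of SDDP-type methods in fixed state dimension.

These models require the modeller to know the preference of the decision maker (DM). When it is unknown, one can guard against the worst plausible preference \cite{LCX21}. Li, Tong and Xu \cite{LTX22} instead treat the spectrum as random and use the average randomized SRM (ARSRM). Wu, Xu and Zheng \cite{WXZ24} place an ARSRM at every stage, and solve this multistage model (MARSRM) and a distributionally robust version of it by SDDP. They stress that their method depends on stagewise independence of the preferences, and they suggest random law-invariant coherent risk measures as a further step.

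In one stage the ARSRM has two readings. It is the expected value of the risk as the DM perceives it, and it is the SRM whose spectrum is the average spectrum. With several stages these readings separate. Suppose that the DM ranks policies by a nested SRM with stage-dependent spectra, and that the modeller knows only the distribution of this sequence of spectra. The first reading gives the \emph{average of the nested risks}. The second gives the \emph{nesting of the averaged risks}, which is MARSRM. The first is the modeller's expected assessment of a policy, and the second is the one that SDDP can handle. We ask how far apart they are, and whether some other efficient method comes closer to the first.

The main results are the following.
\begin{itemize}
\item \textbf{Error bound.} Theorem~\ref{thm:bound} bounds the difference on every finite scenario tree, for random coherent risk measures and serially dependent preferences satisfying Assumption~\ref{ass}. No convexity of the decision problem is needed. As an illustration, take independent preferences that put weight $\delta\le1/2$ on an SRM from a fixed finite family and $1-\delta$ on the mean. For costs in $[0,1]$, adding up one-stage errors gives $O(\delta T)$. The theorem gives $O(\delta^2\sqrt T)$.

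\item \textbf{Tightness.} Proposition~\ref{prop:tight} gives a mean--CVaR example in which the difference approaches the whole range of the cost, provided that the bound and the number of preference draws both tend to infinity. Robustifying with the moment conditions of \cite{WXZ24} does not help in this example.

\item \textbf{Complexity.} Theorem~\ref{thm:hard} concerns any fixed nondegenerate rational distribution on finitely many rational step spectra, used with weight $\delta\le 1/2$ and redrawn every $\tau$ stages, where $\max\{\tau,\delta^{-2}\}\le T^{1-\varepsilon}$. Beating the error bound, capped at one, by a factor of order $T^{\varepsilon}$ is PSPACE-hard on a class of linear problems for which MARSRM can be approximated in polynomial time. Unless $\mathrm P=\mathrm{PSPACE}$, stagewise averaging is therefore the best efficient approximation on this class, up to an arbitrarily small power of $T$.
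\end{itemize}

Several earlier ideas enter the proofs. In dual form, the average nested risk lets the worst-case measure depend on future preferences, so it is an information relaxation of the kind studied in \cite{BSS10}. We bound the value of this information with the entropy argument used in \cite{RuZ20,XuR17} to control selection bias. In the lower bounds an informed player reveals information through its actions, as in \cite{AuM95,GHN06}. The reduction starts from games against nature \cite{Pap85} and the interactive proof of Shamir and Shen \cite{Sha92,She92}.

Control with hidden or coupled transition parameters is known to be hard \cite{PaT87,WKR13,SKD21}, and \cite{BGP26} studies dynamic programming under uncertainty about the transition law. In our problem the law of the data is known, and the hidden variable affects only the risk measure. We are not aware of an earlier result that locates the accuracy at which this problem becomes hard.

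Section 2 defines the two criteria. Section 3 proves the error bound and gives the example. Section 4 proves the hardness result, and Section 5 lists what remains open.

We write $[T]=\{1,\dots,T\}$, $\ind_E$ for the indicator of $E$, $\|\cdot\|_2$ for the norm of $L^2[0,1]$, and $\mathrm{osc}\,f=\max f-\min f$. The conditional mean and standard deviation given $\F_t$, under the law $\PP$ of the data, are $\E_t$ and $\sd_t$.

\section{Nested Risk Measures and Their Randomization}

\subsection{Two Ways of Averaging}

Let $(\Omega,\F_T,\PP)$ be a finite probability space without null atoms, with a filtration $\F_0\subset\dots\subset\F_T$ in which $\F_0$ is trivial. Let $\mathcal S$ be a finite set of preferences. For $t\in[T]$ and $s\in\mathcal S$, let $\rho_{t,s}$ map $\F_t$-measurable losses to $\F_{t-1}$-measurable ones and act as a coherent risk measure at each node of the scenario tree \cite{RuS06}. The main example is the SRM
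\[
\rho_\sigma(Y)=\int_0^1F_Y^{\leftarrow}(z)\sigma(z)\,dz
\]
applied to the conditional distribution of $Y$. Here $F_Y^\leftarrow$ is the quantile function, and the spectrum $\sigma=\sigma_{t,s}$ is nonnegative and nondecreasing with integral one.

The preference path $S=(s_1,\dots,s_T)$ has law $\QQ$ on $\mathcal S^T$, with marginals $Q_t$. It is independent of the data.

\begin{definition}
Let $\bar\rho_t=\sum_sQ_t(s)\rho_{t,s}$. The \emph{MARSRM criterion} and the \emph{average nested risk} of a total cost $Z$ are
\begin{equation}
\A(Z)=\bar\rho_1\circ\dots\circ\bar\rho_T(Z),\qquad
\B(Z)=\E_{\QQ}\big[\rho_{1,s_1}\circ\dots\circ\rho_{T,s_T}(Z)\big].
\end{equation}
\end{definition}

A decision problem is a set of policies $\pi$ with total costs $Z^\pi$. Policies are adapted to the data and do not observe $S$. We put $\A^*=\inf_\pi\A(Z^\pi)$ and $\B^*=\inf_\pi\B(Z^\pi)$. For spectral measures and linear constraints, $\A^*$ is the optimal value of the model in \cite[Section 3]{WXZ24}, up to a shift of the stage index.

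The criterion $\B$ describes a DM who knows her own sequence of preferences. If instead she learns each $s_t$ only when it is used, the $s_t$ are independent, and she averages over her own future preferences, then her expected criterion is $\A$ by construction.

\subsection{Dual Representation}

Let $\mathcal D_{t,s}$ be the set of $\F_t$-measurable $D\ge0$ such that $\E_{t-1}D=1$ and $\E_{t-1}[DY]\le\rho_{t,s}(Y)$ for all $Y$. By coherence, for each $Y$ some $D\in\mathcal D_{t,s}$ gives equality at every node.

A \emph{strategy of nature} selects $D_t^S\in\mathcal D_{t,s_t}$ for every $t$ and every path $S$. It defines the law
\[
\MM(S,\omega)=\QQ(S)\,\PP(\omega)\prod_{t\in[T]}D_t^S(\omega)
\]
on $\mathcal S^T\times\Omega$. Under $\MM$ the path $S$ still has law $\QQ$, and for $\F_t$-measurable $Y$,
\begin{equation}\label{eq:cond}
\E_\MM[Y\mid S,\F_{t-1}]=\E_{t-1}[D^S_tY]\le\rho_{t,s_t}(Y).
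\end{equation}
Backward induction for each fixed $S$ gives
\begin{equation}\label{eq:dual}
\B(Z)=\max_{\text{strategies}}\E_\MM Z .
\end{equation}
Note that $D_t^S$ may depend on the preferences of later stages.

\section{Error of the MARSRM Model}

\subsection{The Error Bound}

\begin{assumption}\label{ass}
There are constants $\kappa,\eta\ge0$, $\lambda\in[0,1]$ and $\tau\ge1$ such that, for all $t$, $s$, $s'$ and all $\F_t$-measurable $Y$:
\begin{enumerate}[(a)]
\item $\rho_{t,s}(Y)\le\E_{t-1}Y+\kappa\,\sd_{t-1}(Y)$, and $\rho_{t,s}(Y)\le\lambda\E_{t-1}Y$ whenever $Y\le0$;
\item $|\rho_{t,s}(Y)-\rho_{t,s'}(Y)|\le\eta\,\sd_{t-1}(Y)$;
\item for all functions $f_1,\dots,f_T$ on $\mathcal S$ with $\E_\QQ f_t(s_t)=0$,
\[
\E_\QQ\exp\Big(\sum_tf_t(s_t)\Big)\le\exp\Big(\frac\tau8\sum_t(\mathrm{osc}\,f_t)^2\Big).
\]
\end{enumerate}
\end{assumption}

For SRMs, (a) and (b) hold if $\sigma_{t,s}\ge\lambda$, $\|\sigma_{t,s}-1\|_2\le\kappa$ and $\|\sigma_{t,s}-\sigma_{t,s'}\|_2\le\eta$, by the Cauchy--Schwarz inequality. For instance, $\lambda\E+(1-\lambda)\CVaR_\alpha$ satisfies (a) with $\kappa=(1-\lambda)\sqrt{\alpha/(1-\alpha)}$.

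The constant $\tau$ measures how long preferences persist. By Hoeffding's lemma, (c) holds with $\tau=1$ for independent preferences. Together with the Cauchy--Schwarz inequality, the same lemma gives (c) when the preference is constant on consecutive blocks of $\tau$ stages and independent across blocks. We then say that it is \emph{redrawn every $\tau$ stages}. For a stationary Markov chain whose transition operator has norm $\varrho<1$ on the mean-zero square-integrable functions, (c) holds with $\tau=(1+\varrho)/(1-\varrho)$ \cite{FJS21}.

Taking $Y=D$ in (a), and then taking $Y$ to be minus the indicator of a node, we find
\begin{equation}\label{eq:D}
\E_{t-1}(D-1)^2\le\kappa^2\quad\text{and}\quad D\ge\lambda\qquad\text{for all }D\in\mathcal D_{t,s}.
\end{equation}
Define
\begin{equation}
\Lambda=\eta\sqrt T\,\min\{1,\kappa\sqrt\tau\}.
\end{equation}
For a cost $Z$, let $V_T=Z$ and $V_{t-1}=\bar\rho_t(V_t)$, so that $V_0=\A(Z)$. Put
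\[
X_t=V_t-V_{t-1},\qquad v_t=\sd_{t-1}(V_t),\qquad f_t(s)=\rho_{t,s}(X_t).
\]
At each node, $f_t$ has mean zero under $Q_t$, and $\mathrm{osc}\,f_t\le\eta v_t$. The next lemma limits how strongly nature can correlate the data with the preferences.

\begin{lemma}\label{lem:info}
Let Assumption~\ref{ass} hold. Let $\MM$ be the law of any strategy and let $U=\E_\MM\sum_tv_t^2$. If $w_t\in[0,1]$ is $\F_{t-1}$-measurable for each $t$, then
\[
\Big|\E_\MM\sum_tw_tf_t(s_t)\Big|\le\Lambda\sqrt U .
\]
\end{lemma}

\begin{proof}
Since $|f_t|\le\eta v_t$, the left side is at most $\eta\sqrt{TU}$.

For the second bound, $D\log D\le D(D-1)$ and \eqref{eq:D} give the relative entropy estimate
\[
\mathrm{KL}(\MM\,\|\,\QQ\otimes\PP)=\sum_t\E_\MM\,\E_{t-1}[D_t^S\log D_t^S]\le T\kappa^2 .
\]
For real $\theta$, let
\[
G=\theta\sum_tw_tf_t(s_t)-\frac{\theta^2\tau\eta^2}8\sum_tv_t^2 .
\]
For each fixed $\omega$, Assumption~\ref{ass}(c) gives $\E_\QQ e^G\le1$. The entropy inequality $\E_\MM G\le\mathrm{KL}(\MM\,\|\,\QQ\otimes\PP)+\log\E_{\QQ\otimes\PP}e^G$ therefore yields
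\[
\theta\,\E_\MM\sum_tw_tf_t(s_t)\le T\kappa^2+\theta^2\tau\eta^2U/8 .
\]
Optimizing over both signs of $\theta$ gives the bound $\eta\kappa\sqrt{\tau TU/2}$.
\end{proof}

\begin{theorem}\label{thm:bound}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(i)]
\item If $v_t\le v$ at every node and stage, then $|\B(Z)-\A(Z)|\le v\Lambda\sqrt T$.
\item If $\lambda>0$ and $0\le Z\le1$, then $|\B(Z)-\A(Z)|\le2\Lambda/\sqrt\lambda$.
\item If $s_1,\dots,s_T$ are independent, then $\A(Z)\le\B(Z)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\MM^+$ attain the maximum in \eqref{eq:dual}. Let $\MM^-$ be the law of a strategy in which $D_t^S$ depends on $S$ only through $s_t$ and attains $\rho_{t,s_t}(X_t)$. Since $Z=\A(Z)+\sum_tX_t$, \eqref{eq:cond} and \eqref{eq:dual} give
\begin{equation}\label{eq:sandwich}
\E_{\MM^-}\sum_tf_t(s_t)\le\B(Z)-\A(Z)\le\E_{\MM^+}\sum_tf_t(s_t).
\end{equation}
Part (i) follows from Lemma~\ref{lem:info}, because $U\le Tv^2$. If the preferences are independent, then $s_t$ is independent of $\F_{t-1}$ under $\MM^-$. The left side of \eqref{eq:sandwich} is then zero, which proves (iii).

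For (ii) we bound $U$ for an arbitrary strategy. All $V_t$ lie in $[0,1]$, and
\[
\sum_tX_t^2=(1-V_T)^2-(1-V_0)^2+2\sum_t(1-V_{t-1})X_t .
\]
By \eqref{eq:D}, $\E_{t-1}[D^S_tX_t^2]\ge\lambda v_t^2$. Take expectations under $\MM$, and use \eqref{eq:cond} and Lemma~\ref{lem:info} with $w_t=1-V_{t-1}$. This gives
\[
\lambda U\le1+2\,\E_\MM\sum_t(1-V_{t-1})f_t(s_t)\le1+2\Lambda\sqrt U .
\]
With $y=\Lambda\sqrt U$ and $x=\Lambda/\sqrt\lambda$, we obtain $y(y-2x^2)\le x^2$. If $x\le1/2$ and $y>2x$, the left side would exceed $2x^2$. So $y\le2x$ when $x\le1/2$, and (ii) follows from \eqref{eq:sandwich} and Lemma~\ref{lem:info}. When $x>1/2$, (ii) is trivial.
\end{proof}

Part (ii) is uniform in the cost, so it passes to optimal values and policies.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold with $\lambda>0$, and let $0\le Z^\pi\le1$ for every policy. Then $|\B^*-\A^*|\le2\Lambda/\sqrt\lambda$. A policy that is $\epsilon$-optimal for $\A$ is $(\epsilon+4\Lambda/\sqrt\lambda)$-optimal for $\B$.
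\end{corollary}

\begin{remark}
Part (i) suits additive costs whose range grows with $T$, and it allows $\lambda=0$. Suppose that the preferences are independent and that an optimal MARSRM policy $\hat\pi$ has $v_t\le v$. Then
\[
\A^*\le\B^*\le\B(Z^{\hat\pi})\le\A^*+\eta\kappa vT .
\]
The error per stage is at most $v$ times the product of the dispersion of the preferences and their risk aversion.
\end{remark}

\subsection{Tightness}

The following example attains the order of Theorem~\ref{thm:bound}(i). It also shows that the conclusion of Corollary~\ref{cor} can fail completely when $\Lambda$ is large.

\begin{proposition}\label{prop:tight}
Let $0<2\eta\le\kappa\le1/2$, and let $\tau\le T/2$ be a positive integer. Let the data $\xi_t$ be independent fair signs. Let $\rho_{t,s}=(1-s)\E+s\,\CVaR_{1/2}$, where $s$ is uniform on $\{\kappa-\eta,\kappa\}$ and is redrawn every $\tau$ stages. Then Assumption~\ref{ass} holds with $\lambda=1/2$, and:
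\begin{enumerate}[(i)]
\item some cost $M$ with $v_t\le1$ satisfies $\B(M)-\A(M)\ge\Lambda\sqrt T/320$;
\item some cost $Z\in\{0,1\}$ satisfies $\B(Z)-\A(Z)\ge1-C(\Lambda^{-2}+\tau/T)$, where $C$ is an absolute constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\rho_{t,s}(Y)=\E_{t-1}Y+s\,\sd_{t-1}(Y)$, and the spectra are at least $1/2$. So the assumption holds, and nature may give $\xi_t$ any conditional mean in $[-s_t,s_t]$.

Let $\bar s=\kappa-\eta/2$, $N=\lfloor T/(2\tau)\rfloor$, $m=\min\{\tau,\lfloor\kappa^{-2}\rfloor\}$ and $\theta=m^{-1/2}$. Let $\Sigma_j$ be the sum of the first $m$ signs in block $2j-1$, and set
\[
w_j=\frac{1+\sin(\theta\Sigma_j)}2,\qquad M=\sum_{j\in[N]}w_j\sum_{t\in\text{block }2j}(\xi_t-\bar s).
\]
Since $\bar\rho_t(\xi_t-\bar s)=0$ and $w_j\in[0,1]$, the $V_t$ are the partial sums of $M$. Hence $\A(M)=0$ and $v_t\le1$.

Consider the following strategy. In block $2j$ the signs have mean $s_t$. In block $2j-1$ they have mean $h=\kappa/2$ if the preference in block $2j$ is $\kappa$, and mean $-h$ otherwise. When the mean is $h$, the expectation of $e^{\mathrm i\theta\Sigma_j}$ is $(\cos\theta+\mathrm ih\sin\theta)^m$. Its modulus is at least $(1-\theta^2/2)^m\ge1/2$. Its argument $m\arctan(h\tan\theta)$ lies between $h\sqrt m/2$ and $2h\sqrt m\le1$. Its imaginary part $a$ therefore satisfies
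\[
a\ge\kappa\sqrt m/16\ge\min\{1,\kappa\sqrt\tau\}/20 .
\]
When the mean is $-h$, the imaginary part is $-a$. Since $N\tau\ge T/4$,
\[
\mu:=\E_\MM M=N\tau\eta a/4\ge\Lambda\sqrt T/320,
\]
which proves (i).

Let $Z=\ind_{\{M\ge\mu/2\}}$. The number $\A(Z)$ is the largest probability of this event over laws whose conditional means lie in $[-\bar s,\bar s]$. Under such a law, $M$ is at most a sum of martingale differences with variance at most $T$. Hence $\A(Z)\le4T/\mu^2$.

Under the strategy above, the $N$ summands of $M$ are independent, and each has second moment at most $\tau+\tau^2\eta^2/4$. Chebyshev's inequality gives $1-\B(Z)\le2T(1+\tau\eta^2)/\mu^2$. Finally, $\mu^2\ge T\Lambda^2/320^2$ and
\[
\tau\eta^2/\Lambda^2=\max\{\tau,\kappa^{-2}\}/T\le\tau/T+\Lambda^{-2}.
\]
This proves (ii).
\end{proof}

Suppose that the DM must choose between $Z$ and a sure cost slightly above $\A(Z)$. MARSRM selects $Z$, and its regret under $\B$ tends to one as $\Lambda$ and $T/\tau$ grow. The robust model of \cite[Section 4]{WXZ24} makes the same choice, because $\rho_{t,s}$ is affine in $s$ and the ambiguity set fixes the mean of $s$.

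\section{Complexity of Average Nested Risk Minimization}

\subsection{The Hardness Threshold}

Fix a distribution $Q$ with positive rational probabilities on finitely many step spectra $\sigma_s$ with rational breakpoints and heights. We assume that $Q$ is \emph{nondegenerate}, meaning that the measures $\rho_{\sigma_s}$ are not all equal. Then there is a rational $p\in(0,1)$ for which
\[
a_s=\int_{1-p}^1\sigma_s(z)\,dz-p\in[0,1-p]
\]
is not constant in $s$. Fix such a $p$. Throughout this section the data $\xi_t\in\{0,1\}$ are independent with mean $p$, and
\begin{equation}\label{eq:family}
\rho_{t,s}=(1-\delta)\E+\delta\rho_{\sigma_s},\qquad 0<\delta\le1/2 .
\end{equation}
The preference is redrawn from $Q$ every $\tau$ stages. Assumption~\ref{ass} holds with $\lambda=1/2$ and with $\kappa$ and $\eta$ proportional to $\delta$. Up to factors depending only on $Q$, the quantity $\Lambda$ is then equal to
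\[
\Lambda_\delta=\delta\sqrt T\min\{1,\delta\sqrt\tau\}.
\]

We consider two classes of problems. Each has a finite state $y_t$ with $y_0$ given, is specified by explicit rational tables for all stages, and satisfies $0\le Z^\pi\le1$ for every policy.
\begin{itemize}
\item \emph{Finite problems.} The actions are $x_t\in\{0,1\}$, the state is $y_t=\Psi_t(y_{t-1},x_{t-1},\xi_t)$, and $Z=d(y_T)$.
\item \emph{Linear problems.} The state $y_t=\Psi_t(y_{t-1},\xi_t)$ is uncontrolled. A stake $x_t\in[0,1]$, with $x_0=0$, can be reset at specified stages and is otherwise carried over. The cost is $Z=\sum_tc_t(y_t)x_t+d(y_T)$.
\end{itemize}

\begin{remark}\label{rem:lp}
A linear problem is a multistage linear program with stagewise independent data and three state variables. Number the states by integers, and pass $(y_t,y_t^2,x_t)$ from stage to stage. At stage $t$ introduce weights $\theta_y\ge0$ with $\sum_y\theta_y(1,y,y^2)=(1,y_{t-1},y_{t-1}^2)$. They have zero variance, so $\theta$ is the unit mass at $y_{t-1}$. Introduce also $0\le\chi_y\le\theta_y$ with $\sum_y\chi_y=x_t$. The next state and the stage cost are linear in $(\theta,\chi)$, with coefficients that depend only on $\xi_t$.
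\end{remark}

For finite problems, backward recursion computes $\A^*$ in polynomial time. For linear problems, $Z$ is affine in the stakes along each path and stays in $[0,1]$, so its coefficients have $\ell_1$-norm at most one. Restricting the stakes to a grid of mesh $h$ thus changes $\A^*$ by at most $h$, and the recursion takes time polynomial in the input size and $1/h$. By Corollary~\ref{cor}, $\B^*$ can be approximated within $O(\Lambda_\delta)$ in polynomial time in both classes, whenever $1/\delta$ is polynomial in $T$. The next theorem shows that this is nearly the best possible.

\begin{theorem}\label{thm:hard}
Fix $Q$ and $p$ as above, and fix $\varepsilon\in(0,1/2)$. Let the rational number $\delta=\delta(T)\in(0,1/2]$ and the positive integer $\tau=\tau(T)$ be computable in time polynomial in $T$. Assume that $\max\{\tau,\delta^{-2}\}\le T^{1-\varepsilon}$ for all large $T$.
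\begin{enumerate}[(i)]
\item For linear problems, computing $\B^*$ within $T^{-\varepsilon}\min\{1,\Lambda_\delta\}$ is PSPACE-hard.
\item Suppose also that $\Lambda_\delta\ge T^{\varepsilon}$ for all large $T$. Then, for finite problems, distinguishing $\B^*\le\varepsilon$ from $\B^*\ge1-\varepsilon$ is PSPACE-hard.
\end{enumerate}
\end{theorem}

For example, let $\tau=1$ and $\delta=1/\lceil2T^\beta\rceil$ with $\beta\ge0$ rational. Then $\Lambda_\delta$ has order $T^{1/2-2\beta}$. The error of MARSRM vanishes if $\beta>1/4$, and part (ii) applies for all small $\varepsilon$ if $\beta<1/4$. In the setting of (ii), a good first decision is also hard to find: let the DM choose at stage $0$ between the instance and the sure cost $1/2$.

The rest of this section proves the theorem. Under \eqref{eq:family}, a strategy of nature chooses the conditional probability $q_t$ of $\xi_t=1$ from the interval $[p-\delta a'_{s_t},\,p+\delta a_{s_t}]$, where $a'_s=p-\int_0^p\sigma_s(z)\,dz\in[0,p]$. In particular,
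\begin{equation}\label{eq:q}
|q_t-p|\le\delta\quad\text{and}\quad c\le q_t\le1-c,\qquad\text{where }c=\tfrac12\min\{p,1-p\}.
\end{equation}
Let $a_+>a_-$ be the largest and smallest values of $a_s$, and let $p_\pm$ be their probabilities under $Q$. Let $\bar a>0$ be the mean of $a_s$, and let $g$ be the least distance between two distinct values of $a_s$. Implied constants below depend only on $Q$ and $p$.

\subsection{A Satisfiability Game with Biased Coins}

Nature can bias every coin, so we need a hard game that tolerates this. The following lemma is a standard consequence of \cite{Sha92,She92}; see \cite{DOPS04} for interactive proofs with imperfect randomness.

\begin{lemma}\label{lem:game}
Let $\varphi$ be a 3-CNF formula in $z_1,\dots,z_n$ with $n$ clauses, where $n$ is a power of two, and let $I\subset[n]$. It is PSPACE-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} each $z_i$ with $i\in I$ can be chosen as a function of $z_1,\dots,z_{i-1}$ so that $\varphi$ holds for all values of the other variables.
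\item \emph{No:} $\varphi(z)$ holds with probability at most $1/4$ for every random vector $z$ such that $\Pr(z_i=1\mid z_1,\dots,z_{i-1})\in[c,1-c]$ for all $i\notin I$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Shen's protocol \cite{She92} for a quantified Boolean formula, over the field with $2^e$ elements. It has $\nu$ rounds. In each round the prover sends a univariate polynomial of degree at most $d$, and the verifier answers with a field element. The numbers $\nu$ and $d$ are polynomial in the formula size and do not depend on $e$. Acceptance is a polynomial-time function of the transcript.

If the formula is true, the honest prover is always accepted. If it is false, every accepted transcript has a round in which the polynomial sent differs from the honest one and the answer is a root of their difference. The honest polynomial of a round is determined by the formula and the earlier answers.

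Write the transcript in bits and put the prover's bits in $I$. Convert the acceptance circuit into a 3-CNF formula, whose gate variables come last and also belong to $I$. A true formula gives the Yes case. For a false formula, each round has at most $d$ bad answers, and each has conditional probability at most $(1-c)^e$. A logarithmic $e$ gives $\nu d(1-c)^e\le1/4$, and the field can then be built by exhaustive search. Finally, pad with unused variables and repeated clauses.
\end{proof}

By padding, we may assume that $n$ exceeds any given constant.

\subsection{Construction of a Round}

A state with polynomially many values cannot store the assignment $z$. We store it in what the data reveal about future preferences. After setting a variable, nature must disclose a preference attached to its false literal, and occasional audits keep the disclosures honest. Nature then names a literal in a random clause. If this literal is false, the policy has a chance to bet profitably on what was disclosed.

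The horizon is cut into blocks of $\tau$ stages with constant preference. For a block $J$, let $a_J$ be the value of $a_{s_t}$ on $J$, and let
\[
G_J(a)=\sum_{t\in J}(\xi_t-p-\delta a).
\]
Set
\[
u=\delta\tau,\quad m=n\Big\lceil\frac1{\tau\delta^2}\Big\rceil,\quad k=\Big\lceil\frac{\log_2(4n)}c\Big\rceil,\quad b=\frac{gc^k}2,\quad\gamma=\frac{b\,p_-\,c^{2\log_2n}}2 .
\]
Then $b\le1$, and $\gamma\ge n^{-c_1}$ for a constant $c_1$.

We read two kinds of bits from the data. A \emph{coin bit} occupies one block and equals the first $\xi_t$ in it. A \emph{message bit} occupies $m$ blocks. It equals one exactly when the average of $\xi_t$ over these blocks is at least $p+\delta\bar a/2$. A \emph{round} consists of the following steps, on consecutive blocks.
\begin{enumerate}[1.]
\item For $i=1,\dots,n$ in turn, read:
\begin{itemize}
\item the value $z_i$, as a message bit if $i\in I$ and as a coin bit otherwise;
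\item a pointer $j_i\in[n]$, as $\log_2n$ message bits;
\item a flag of $k$ coin bits, which is \emph{raised} if they all equal one.
\end{itemize}
Let $\ell_i$ be the literal of the $i$th variable that is false under $z_i$.
\item Read a clause from $\log_2n$ coin bits, a literal $\ell$ of this clause from two message bits (one literal has two codes), and an index $j\in[n]$ from $\log_2n$ coin bits. The policy now chooses a stake $x$. Then read a message bit $h$.
\item There follow $2n^2$ \emph{test blocks}, one for each pair of a literal and an index in $[n]$.
\end{enumerate}

The pointer $j_i$ \emph{asserts} that $a_J=a_+$ for the test block $J=(\ell_i,j_i)$. The value $h=1$ asserts that $a_J=a_-$ for $J=(\ell,j)$. If some flag is raised, the pointer belonging to the first raised flag is \emph{audited}. Otherwise the round is \emph{live}, and the assertion $h=1$ is audited if it was made. The cost of the round is
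\begin{equation}\label{eq:round}
C=\sum_{\text{test blocks }J}G_J(\bar a)+\Delta+b\,u\,x\,(h-p_-)\ind_{\rm live}.
\end{equation}
Here $\Delta=G_J(a_+)$ if the audited assertion is $a_J=a_+$, $\Delta=-G_J(a_-)$ if it is $a_J=a_-$, and $\Delta=0$ if there is no audit. We call the first two terms of \eqref{eq:round} the \emph{test cost} and the last term the \emph{bet}.

In the test cost, each $\xi_t$ of Step 3 has a coefficient in $\{0,1,2\}$ that is fixed before that step. Put $H=u\sum_J(a_J-\bar a)$, where the sum is over the test blocks. Given $S$ and the data before Step 3,
\begin{equation}\label{eq:test}
\text{expected test cost}\ \le\ H-u\,|\text{error of the audited assertion}|,
\end{equation}
with equality if nature uses $q_t=p+\delta a_{s_t}$ throughout Step 3. The error is $a_J$ minus its asserted value, or zero if there is no audit. The term $H$ depends only on $S$ and has mean zero.

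We also record a consequence of \eqref{eq:q}. Given $S$ and the past, the contribution of one stage of Step 3 to the test cost
\begin{equation}\label{eq:incr}
\text{lies in an interval of length $2$ within $[-3,3]$ and has mean in $[-4\delta,4\delta]$.}
\end{equation}

Rounds are repeated on fresh blocks. Let $C_r$ and $H_r$ belong to round $r$, and let $\mathcal H_{r-1}$ be generated by the data and preferences of the earlier rounds.

\begin{lemma}\label{lem:round}
For all sufficiently large $n$, the following hold.
\begin{enumerate}[(i)]
\item In the Yes case there is a strategy such that $\E_\MM[C_r\mid\mathcal H_{r-1}]\ge-u\gamma/4$ for all $r$ and all policies with stakes in $[0,1]$.
\item In the No case there is a policy with stakes in $\{0,1\}$ such that $\E_\MM[C_r\mid S,\mathcal H_{r-1}]\le H_r-u\gamma$ for all $r$ and all strategies.
\item For all policies and strategies, $\E_\MM C_r^2\le162\,n^4(\tau+u^2)$.
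\end{enumerate}
\end{lemma}

\begin{proof}
(i) Nature uses $q_t=p$ for coin bits and for message bits that it intends to be zero. It uses $q_t=p+\delta a_{s_t}$ for message bits that it intends to be one, and in Step 3. Its intentions are computed from the bits actually read so far:
\begin{itemize}
\item for $i\in I$, the value $z_i$ follows the winning rule of the Yes case;
\item $j_i$ is the least index with $a_{(\ell_i,j_i)}=a_+$, or $1$ if there is none;
\item $\ell$ is the first true literal of the clause, or its first literal if none is true;
\item $h=1$ exactly when $a_{(\ell,j)}=a_-$.
\end{itemize}
The data and preferences of different rounds are then independent. We condition on $\mathcal H_{r-1}$.

The preferences in the blocks of a message bit are not consulted before that bit begins. By Hoeffding's inequality, the average of their $m$ values $a_J$ is below $3\bar a/4$ with probability at most $e^{-m\bar a^2/8}$. Given these preferences and the intention, the average of the data deviates from its mean by $\delta\bar a/4$ or more in a specified direction with probability at most $e^{-m\tau\delta^2\bar a^2/8}$. So each message bit is misread with probability at most $2e^{-n\bar a^2/8}$. Also, the probability that some literal has no test block with value $a_+$ is at most $2n(1-p_+)^n$.

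Outside an event of probability $\epsilon_n=e^{-\Omega(n)}$, neither failure occurs. In that case $z$ satisfies $\varphi$, the literal $\ell$ is true, all assertions are true, and $h=\ind_{\{a_{(\ell,j)}=a_-\}}$. By the equality case of \eqref{eq:test}, the expected test cost is at least $-u\epsilon_n$.

Now fix a data history, up to the choice of the stake, in which $\ell$ is true. Then $\ell$ is none of the $\ell_i$. The probability of this history given $S$ therefore does not involve the test blocks of $\ell$. Conditionally on the history, $a_{(\ell,j)}=a_-$ still has probability $p_-$. Since the history determines the stake and whether the round is live,
\[
\E_\MM\big[x\,(\ind_{\{a_{(\ell,j)}=a_-\}}-p_-)\ind_{\rm live}\ind_{\{\ell\text{ true}\}}\,\big|\,\mathcal H_{r-1}\big]=0 .
\]
This integrand equals $x(h-p_-)\ind_{\rm live}$ outside the failure event. Hence the expected bet is at least $-2u\epsilon_n$. For large $n$ we have $3\epsilon_n\le\gamma/4$, which proves (i).

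(ii) The policy takes $x=1$ if $(\ell,j)=(\ell_i,j_i)$ for some $i$, and $x=0$ otherwise. All probabilities in this part are conditional on $S$ and $\mathcal H_{r-1}$.

By \eqref{eq:q}, some flag is raised with probability at most $n(1-c)^k\le1/4$. By \eqref{eq:q} and the No case, $z$ satisfies $\varphi$ with probability at most $1/4$. If $z$ violates a clause, that clause is read with probability at least $c^{\log_2n}$. Its literal $\ell$ is then some $\ell_i$, and $j=j_i$ with probability at least $c^{\log_2n}$. Thus the event $W=\{\text{live},\,x=1\}$ satisfies
\[
\MM(W)\ge c^{2\log_2n}/2 .
\]

Let $E_1$ be the event that some pointer makes a false assertion while no earlier flag is raised. Let $E_2$ be the event that a false assertion is audited. The flag after the first false pointer is raised with probability at least $c^k$, so $\MM(E_2)\ge c^k\MM(E_1)$.

On $W\cap\{h=1\}$, the same block is asserted to have both values $a_+$ and $a_-$. So $E_1$ or $E_2$ occurs, and $\MM(W\cap\{h=1\})\le2c^{-k}\MM(E_2)$. A false assertion has error at least $g$. By \eqref{eq:round} and \eqref{eq:test}, the expected cost is at most
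\[
H_r-ug\,\MM(E_2)+2buc^{-k}\MM(E_2)-bu\,p_-\MM(W)\le H_r-u\gamma .
\]

(iii) By \eqref{eq:incr}, $C_r$ is a sum of martingale differences with second moment at most $2n^2\tau$, plus a term of absolute value at most $8n^2u+u\le9n^2u$. Hence $\E_\MM C_r^2\le4n^2\tau+162n^4u^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

Given an instance of Lemma~\ref{lem:game} with $n$ large, let $T=n^{\lceil(2c_1+10)/\varepsilon\rceil}$ and $\vartheta=\max\{\tau,\delta^{-2}\}$. Note that $\Lambda_\delta^2=\delta^2\tau T/\vartheta$.

A message bit takes at most $2n\vartheta$ stages, so a round takes $O(n^2\log n)\,\vartheta\le n^3\vartheta$ stages. We run $N=\lfloor T/(n^3\vartheta)\rfloor$ rounds and ignore the remaining stages. Since $\vartheta\le T^{1-\varepsilon}$,
\begin{equation}\label{eq:N}
N\ge\frac{T}{2n^3\vartheta}\ge\frac{T^\varepsilon}{2n^3},\qquad\delta^2\tau N\ge\frac{\Lambda_\delta^2}{2n^3}.
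\end{equation}

Let $M$ be the sum of the test costs of all rounds. To compute $M$ and the coefficients of the bets, the state needs to hold only the following:
\begin{itemize}
\item the running sum of the data within the current message bit;
\item the $O(\log n)$ bits read for the current variable, or in Step 2;
\item whether a flag has been raised, and the audited assertion;
\item the cumulative weighted sum of the test data, and the numbers of audits of each kind.
\end{itemize}
It does not hold $z$ or the unaudited pointers. So there are polynomially many states, and the tables can be written in polynomial time.

\medskip\noindent\emph{Part (i).} Let $K=2n^2\tau N$ be the number of test stages, and let $L=\lceil4\delta K+n\sqrt K\rceil$. Let $\widehat M$ be $M$ truncated to $[-L,L]$. Define a linear problem by
\[
Z=\frac12+\frac{\widehat M+\text{sum of the bets}}{4L}.
\]
The bets add up to at most $uN\le L$ in absolute value, so $0\le Z\le1$.

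By \eqref{eq:incr} and the Azuma--Hoeffding inequality, $\MM(|M|>L)\le2e^{-n^2/2}$ for every strategy. As $|M|\le3T$, $u\ge T^{-1/2}$ and $T$ is polynomial in $n$, we have for large $n$
\[
\E_\MM|M-\widehat M|\le6Te^{-n^2/2}\le Nu\gamma/8 .
\]
Recall that $\E_\MM H_r=0$. By \eqref{eq:dual} and Lemma~\ref{lem:round},
\[
\B^*\ge\frac12-\frac{3Nu\gamma}{32L}\ \text{ in the Yes case},\qquad
\B^*\le\frac12-\frac{7Nu\gamma}{32L}\ \text{ in the No case}.
\]
Since $L\le11n^2\max\{uN,\sqrt{\tau N}\}$, \eqref{eq:N} shows that these two bounds differ by
\[
\frac{Nu\gamma}{8L}\ge\frac{\gamma\min\{1,\delta\sqrt{\tau N}\}}{88n^2}\ge\frac{\min\{1,\Lambda_\delta\}}{125\,n^{c_1+4}}>2T^{-\varepsilon}\min\{1,\Lambda_\delta\}.
\]
An approximation with the stated accuracy therefore separates the two cases.

\medskip\noindent\emph{Part (ii).} Restrict the stakes to $\{0,1\}$, and add the current stake and two counters for the bets to the state. Define a finite problem by
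\[
Z=\ind_{\{\sum_rC_r>-Nu\gamma/2\}}.
\]
In the Yes case, use the strategy of Lemma~\ref{lem:round}(i). For every policy, $\sum_rC_r$ is at least $-Nu\gamma/4$ plus a sum of martingale differences. In the No case, use the policy of Lemma~\ref{lem:round}(ii). For every strategy, $\sum_rC_r$ is at most $-Nu\gamma+\sum_rH_r$ plus a sum of martingale differences.

By Lemma~\ref{lem:round}(iii), both martingale sums have variance $O(Nn^4(\tau+u^2))$. The sum $\sum_rH_r$ has mean zero and variance at most $2n^2Nu^2$. By Chebyshev's inequality, the probability of $Z=0$ in the first case, and of $Z=1$ in the second, is
\[
O\Big(\frac{n^4}{\gamma^2}\Big(\frac1{\delta^2\tau N}+\frac1N\Big)\Big)=O\big(n^{2c_1+7}T^{-\varepsilon}\big)=O(n^{-3}).
\]
Here we used \eqref{eq:N} and $\Lambda_\delta\ge T^\varepsilon$. For large $n$, \eqref{eq:dual} gives $\B^*\ge1-\varepsilon$ in the Yes case and $\B^*\le\varepsilon$ in the No case. \qed

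\section{Concluding remarks}

Under Assumption~\ref{ass} with $\lambda$ bounded away from zero, and for bounded costs, stagewise averaging is accurate whenever $\Lambda$ is small. This holds even if the preferences are serially dependent or are not spectral. For the family \eqref{eq:family}, in the range of Theorem~\ref{thm:hard}, no polynomial-time method improves its worst-case error by a power of $T$ unless $\mathrm P=\mathrm{PSPACE}$.

Several cases remain open. The bound for costs in $[0,1]$ requires $\lambda>0$, so pure CVaR is covered only by parts (i) and (iii) of Theorem~\ref{thm:bound}. Hardness at constant accuracy is proved for finite problems, whereas for linear problems we lose a factor $T^\varepsilon$. The hardness theorem does not cover a preference that is drawn once and never changes. Finally, it would be useful to know whether a similar threshold governs the holistic minimax model mentioned in \cite{WXZ24}, in which the worst-case preference distributions of all stages are chosen at the outset.

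\end{document}
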